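\documentclass[aps,pre,onecolumn,nofootinbib,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Optimal synchronization of periodic oscillators on time-varying balanced hypergraphs with bounded total coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A rapidly switching network behaves like its static average, and so cannot outperform the best static network. We determine what arbitrary periodic switching can achieve in large networks whose total coupling stays bounded. We consider $N$ identical analytic oscillators near a periodic orbit, coupled through balanced directed hypergraphs. The weights are non-negative and have the same total $W$ at every instant, and the linearized coupling is assumed irreducible. For every sufficiently large fixed $W$, we prove that the best transverse Floquet exponent tends, as $N\to\infty$, to $(\lambda_1+\dots+\lambda_k)/k$. Here $\lambda_1\ge\dots\ge\lambda_n$ are the exponents of one isolated unit, and $k$ is the smallest index of a \emph{barrier}, an indefinite quadratic form satisfying two linear matrix inequalities; $k=n$ if there is none. Static networks cannot improve on $\lambda_1$ in this limit. We also describe the whole attainable spectrum. When there is no barrier, optimal temporal networks exist for all large $N$ and $W$, and their exponent is the mean, instead of the maximum, of the master stability exponents. Finally, we determine which rotating Stuart--Landau oscillators with monomial coupling can be locally synchronized by some temporal hypergraph. Almost all repulsive couplings can.
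\end{abstract}

\maketitle

\section{Introduction}

Whether identical oscillators synchronize depends on the network that connects them, and connections have a cost. For static networks, the Master Stability Function (MSF)~\cite{pecora} reduces the question to the position of the Laplacian eigenvalues, and the most economical networks are those whose nonzero eigenvalues coincide~\cite{nishikawa}. Every transverse mode needs its own share of the coupling. Synchronizing $N$ oscillators at a given rate therefore requires a total weight proportional to $N$.

Time-varying networks are best understood when they switch quickly, since they then inherit the stability of their average~\cite{belykh,stilwell}. Segnou, Carletti and Ghosh~\cite{segnou} recently extended this principle to balanced directed hypergraphs with nonlinear coupling. They showed that alternating two unstable directed structures can restore synchronization. In that regime, however, the temporal structure only imitates a static one.

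Other mechanisms appear at finite switching rates. They include windows of favourable periods~\cite{jeter}, the motion of Laplacian eigenvectors~\cite{carletti}, and switching driven by the state of the nodes~\cite{cornelius}. Zhang and Strogatz~\cite{zhang} constructed temporal networks with commuting Laplacians that synchronize below the static threshold while keeping the total weight constant. They asked whether optimal temporal networks exist, and what characterizes them.

A lower bound is immediate. The total weight fixes the sum of the transverse exponents, so the largest one is at least their mean. For linear systems subject to strong vibrations or noise, such trace bounds are known to be the only limitation~\cite{meerkov,arnold}. Network weights are far more constrained: they are non-negative, they are bounded, and they act through one given coupling function. When arbitrary small perturbations of a family of matrices are allowed, Bochi and Bonatti~\cite{bonatti} and Bochi and Morris~\cite{morris} showed that exponents can be averaged up to the first dominated splitting. This suggests the form of the answer. It does not say which splittings survive all temporal networks, nor whether networks can do the averaging.

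We settle both points for analytic periodic oscillators with irreducible coupling, on large balanced directed hypergraphs of any order. A splitting survives if and only if a certain quadratic form exists on the state space of a \emph{single} unit. We call this form a barrier. Between consecutive barriers the exponents can be averaged at will, with a total weight that does not grow with $N$. Across a barrier, such a weight has no effect at leading order. This gives the optimal exponent in the limit $N\to\infty$, at any sufficiently large fixed total weight. When there is no barrier, the optimum is attained at finite $N$, which answers the question of Ref.~\cite{zhang} for these oscillators. All results concern local stability, and any hyperedge is allowed to be switched on.

We then apply the theory to the higher-order Stuart--Landau model of Ref.~\cite{segnou}, with resonant and non-resonant couplings. We also exhibit an oscillator that no static network and no undirected temporal network can synchronize, although a directed temporal network can.

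\section{The general framework}

We use the model of Refs.~\cite{gallo,segnou}. Each of the $N$ units has a state $x_\ell\in\R^n$, $n\ge2$, and each hyperedge has one head and $d$ tail nodes:
\begin{equation}
\label{eq:model}
\dot x_\ell=f(x_\ell)+\mu\sum_{j_1,\dots,j_d}A_{\ell j_1\dots j_d}(t)\,\bigl[h(x_{j_1},\dots,x_{j_d})-h(x_\ell,\dots,x_\ell)\bigr].
\end{equation}
The functions $f$ and $h$ are real analytic. The tensor $A$ is non-negative, symmetric in the tail indices, and zero unless its $d+1$ indices are distinct. Ordinary networks correspond to $d=1$. The generalized Laplacian $L$ has zero row sums and off-diagonal entries $L_{\ell j}=\sum_{j_2,\dots,j_d}A_{\ell jj_2\dots j_d}$. The hypergraph is \emph{balanced} if the column sums of $L$ also vanish. Its \emph{total coupling} is $W=-\tr L$.

Fix $N$ and $W>0$, and call a hypergraph \emph{admissible} if it is balanced and has total coupling $W$. Let $x_s(t)$ be a $T$-periodic solution of $\dot x=f(x)$. A \emph{schedule} is a periodic step function of time, with admissible values, whose period is a multiple of $T$. We write
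\[
m=N-1,\qquad D=mn,\qquad \bar\kappa=W/m .
\]

Let $K$ be the restriction of $-L$ to the space $V$ of vectors with zero sum. Perturbations transverse to the synchronous solution obey
\begin{equation}
\label{eq:var}
\dot\xi=\bigl[I\otimes J(t)-K(t)\otimes H(t)\bigr]\xi ,
\end{equation}
where $J=\partial f/\partial x$ and $H=\mu\sum_{s=1}^d\partial_sh$ are evaluated along $x_s$. From now on we only use that $J$ and $H$ are analytic and $T$-periodic. Admissible hypergraphs satisfy
\begin{equation}
\label{eq:K}
\tr K=W,\qquad \|K\|_1\le2W,\qquad K+K^\top\succeq K^\top K/W ,
\end{equation}
where $\|\cdot\|_1$ is the trace norm. Indeed $\sum_{\ell,j}|L_{\ell j}|=2W$, and $I+L/W$ is doubly stochastic, hence a contraction.

We shall also consider Eq.~\eqref{eq:var} for periodic step functions $K(t)$ of any size $q\times q$, again with period a multiple of $T$. We call $K$ \emph{dissipative} if $K+K^\top\succ0$ at all times. The real parts of the Floquet exponents, $\chi_1[K]\ge\dots\ge\chi_{qn}[K]$, form the \emph{spectrum}. For $q=1$ and $K\equiv\kappa$ we denote them by $\lambda_i(\kappa)$, and the fundamental matrix by $\Phi_\kappa(t)$. Thus $\lambda_1(\kappa)$ is the MSF, and $\lambda_i=\lambda_i(0)$ are the exponents of an isolated unit. Our object of study is
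\[
\Gamma(N,W)=\inf_{\text{schedules}}\chi_1 .
\]
If $x_s$ is a hyperbolic attracting cycle, $\chi_1<0$ implies that nearby solutions of Eq.~\eqref{eq:model} converge exponentially to a time shift of the synchronous solution. This is because the shifts form a normally attracting curve of fixed points of the period map.

The complete hypergraph with equal weights has $K=\bar\kappa I$. Its spectrum $\chi^0$ consists of the numbers $\lambda_i(\bar\kappa)$, each repeated $m$ times. By Liouville's formula, the spectra of all schedules have the same mean, so
\begin{equation}
\label{eq:liouville}
\Gamma(N,W)\ \ge\ \bar\lambda:=\frac1n\sum_{i=1}^n\lambda_i(\bar\kappa)=\frac1{nT}\int_0^T\tr\bigl(J-\bar\kappa H\bigr)\,dt .
\end{equation}
This bound also holds for unbalanced or signed weights with the same trace. A static $K$ has an eigenvalue of modulus at most $2W/m$. Static hypergraphs therefore have $\chi_1\ge\lambda_1-o(1)$ when $N\to\infty$ at fixed $W$.

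We assume throughout this section that the pair $(J,H)$ is \emph{irreducible}: there is no subspace $0\ne E\subsetneq\mathbb C^n$ such that $\Phi_0(t)E$ is invariant under $H(t)$ for every $t$. The obstruction that remains is the following.

\medskip\noindent\textbf{Definition.} Let $1\le k\le n-1$ and $c\in\R$. A \emph{barrier} of index $k$ and level $c$ is a $T$-periodic symmetric matrix function $P(t)$, right-continuous and of bounded variation, such that $P(0)$ has $k$ positive and $n-k$ negative eigenvalues, and
\begin{equation}
\label{eq:barrier}
\dot P+(J-cI)^\top P+P(J-cI)\succeq0,\qquad PH=H^\top P\preceq0 .
\end{equation}
The first inequality is meant in the sense of measures.
\medskip

The matrix $e^{-2ct}\Phi_0^\top P\Phi_0$ is nondecreasing and has the same signature at times $0$ and $T$. Hence every $P(t)$ has this signature, and $P^{-1}$ is bounded. Barriers are periodic versions of the indefinite storage functions of Forni and Sepulchre~\cite{forni}. They do not involve $N$, $W$ or the hypergraph.

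The main theorem rests on five lemmas, proved in the Appendices. The first says that small directed modulations of the complete hypergraph move the propagator in every direction.

\begin{lemma}
\label{lem:local}
Let $q\ge3$, $\kappa\in\R$ and $\tau,\eta>0$. Consider the $q\times q$ step functions $K$ on $[0,\tau]$ with $\tr K=q\kappa$ and $\|K-\kappa I\|<\eta$. The corresponding propagators of Eq.~\eqref{eq:var} include $(I\otimes\Phi_\kappa(\tau))\,g$ for all $g$ in a neighbourhood of the identity in $\SL(qn,\R)$.
\end{lemma}

The second belongs in substance to the theory of open semigroups of San Martin and Tonelli~\cite{sanmartin}. We give a direct proof of the form we need. Let $\cS_1,\cS_2,\dots$ be open subsets of $\SL(D,\R)$ with $\cS_p\cS_{p'}\subset\cS_{p+p'}$, and let $\cS$ be their union. The spectrum $\chi(g)$ of $g\in\cS_p$ is the nonincreasing list of the numbers $(pT)^{-1}\log|z|$, where $z$ runs over the eigenvalues of $g$. An index $j$ is a \emph{tie} if $\chi_j(g)=\chi_{j+1}(g)$ for some $g\in\cS$.

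\begin{lemma}
\label{lem:mix}
Let $\mathfrak S$ be the group generated by the transpositions $(j,j+1)$ for which $j$ is a tie. For $g\in\cS_p$, every convex combination of the $\mathfrak S$-permutations of $\chi(g)$ is, once sorted, a limit of spectra of elements of $\cS$. If all $j=1,\dots,D-1$ are ties, then $\cS=\SL(D,\R)$.
\end{lemma}

The next two lemmas identify the splittings that no balanced hypergraph can destroy.

\begin{lemma}
\label{lem:embed}
Let $K_0(t)$ be a dissipative periodic step function. For all sufficiently large $N$ and $W$, there is a schedule that leaves a fixed subspace of $V$ invariant and acts on it, in a fixed basis, as $K_0(t)$.
\end{lemma}

\begin{lemma}
\label{lem:dual}
A barrier of index $k$ and level $c$ exists if and only if
\begin{equation}
\label{eq:split}
\chi_{kq}[K]\ \ge\ c\ \ge\ \chi_{kq+1}[K]
\end{equation}
for every $q$ and every dissipative periodic $q\times q$ step function $K$. In that case Eq.~\eqref{eq:split} also holds when $K+K^\top\succeq0$.
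\end{lemma}

The last lemma is a conservation law.

\begin{lemma}
\label{lem:cons}
Fix $W$ and let $N\to\infty$. Uniformly over schedules and over $j$, we have $\sum_{i\le j}(\chi_i-\chi^0_i)\le o(N)$. If there is a barrier of index $k$, then $\sum_{i\le km}(\chi_i-\chi_i^0)=o(N)$, again uniformly.
\end{lemma}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $(J,H)$ be analytic, periodic and irreducible, and fix $d\ge1$. Let $\mathcal B$ consist of $n$ and of the indices of all barriers, and put $k_*=\min\mathcal B$. There exist $N_0$ and $W_0$ with the following properties.

(a) Let $N\ge N_0$ and $W\ge W_0$. Every nonincreasing vector $\chi\in\R^D$ such that
\begin{equation}
\label{eq:major}
\sum_{i\le j}\chi_i\le\sum_{i\le j}\chi_i^0\quad\text{for all }j,\qquad\text{with equality for }j=km,\ k\in\mathcal B,
\end{equation}
is a limit of spectra of schedules. Conversely, for fixed $W$ and $N\to\infty$, the spectra of all schedules satisfy these relations up to a uniform error $o(N)$.

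(b) For every fixed $W\ge W_0$,
\begin{equation}
\label{eq:main}
\lim_{N\to\infty}\Gamma(N,W)=\frac{\lambda_1+\dots+\lambda_{k_*}}{k_*}.
\end{equation}

(c) Suppose that there is no barrier, and let $N\ge N_0$ and $W\ge W_0$. Then every matrix of $\SL(D,\R)$ is, up to a positive factor, the monodromy matrix of a schedule. In particular $\Gamma(N,W)=\bar\lambda$, and the infimum is attained.

(d) If there is a barrier of level $c$, then $\Gamma(N,W)\ge c$ for all $N$ and $W$, and $\Gamma(N,W)>\bar\lambda$ whenever $\bar\lambda\neq c$.
\end{theorem}

\begin{proof}
Let $N\ge\max(4,d+2)$. The monodromy matrix of a schedule of period $pT$, multiplied by $e^{-pT\bar\lambda}$, lies in $\SL(D,\R)$. Let $\cS_p$ be the interior of the set of these normalized matrices. Concatenating schedules gives $\cS_p\cS_{p'}\subset\cS_{p+p'}$.

Since $d\le N-2$, the indicator vectors of the $d$-subsets of an $(N-1)$-set span $\R^{N-1}$. Small changes of the weights of the complete hypergraph thus produce every small change of the off-diagonal entries of $L$. In particular, every $K$ close to $\bar\kappa I$ with trace $W$ is admissible. By Lemma~\ref{lem:local}, any schedule that equals the complete hypergraph on some interval $[0,\tau]$ gives an element of $\cS$. The static complete hypergraph then shows that every $j$ not divisible by $m$ is a tie.

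Suppose now that $km$ is not a tie, where $1\le k\le n-1$. Consider a schedule $K(t)$ that leaves invariant two fixed independent subspaces of $V$, of dimensions $q_1$ and $q_2$, on which it acts as $K_1(t)$ and $K_2(t)$. We claim that
\begin{equation}
\label{eq:compare}
\chi_{kq_1}[K_1]\ \ge\ \chi_{kq_2+1}[K_2].
\end{equation}
For $s\in[0,1]$, take the schedule equal to $\bar\kappa I$ on $[0,\tau]$ and to $(1-s)\bar\kappa I+sK(t)$ on the rest of the period. It gives an element of $\cS$, so $\chi_{km}>\chi_{km+1}$ for every $s$. Its spectrum is the union of three parts, coming from the two subspaces and from the quotient by their sum. Each part depends continuously on $s$. The number of exponents that a part contributes to the top $km$ is therefore constant. At $s=0$, the first two parts contribute $kq_1$ and $kq_2$. Setting $s=1$ and letting $\tau\to0$ proves Eq.~\eqref{eq:compare}.

Next suppose that $km$ fails to be a tie for pairs $(N,W)$ with both entries arbitrarily large. Given two dissipative functions $K_1$ and $K_2$, apply Lemma~\ref{lem:embed} to $K_1\oplus K_2$ at one of these pairs. Then Eq.~\eqref{eq:compare} holds for all dissipative $K_1$ and $K_2$. Some $c$ lies between the supremum of its right side and the infimum of its left side. By Lemma~\ref{lem:dual}, there is a barrier of index $k$.

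Consequently there are $N_0$ and $W_0$ beyond which every $j$ is a tie, except possibly $j=km$ with $k\in\mathcal B$. These exceptional indices cut $\{1,\dots,D\}$ into blocks. Condition~\eqref{eq:major} says that $\chi^0$ majorizes $\chi$ on each block. So $\chi$ is a convex combination of permutations of $\chi^0$ that preserve the blocks. Lemma~\ref{lem:mix} gives the first half of (a), and Lemma~\ref{lem:cons} gives the second.

Replacing $\chi^0$ by its mean on each block shows that $\Gamma\le k_*^{-1}\sum_{i\le k_*}\lambda_i(\bar\kappa)$. Conversely, $\chi_1$ is at least the mean of $\chi_1,\dots,\chi_{k_*m}$, which by (a) equals this quantity up to $o(1)$. Since $\bar\kappa\to0$, we obtain (b).

Without barriers all indices are ties, so $\cS=\SL(D,\R)$. A schedule whose normalized monodromy is the identity has $\chi_1=\bar\lambda$. This proves (c). Finally, Eq.~\eqref{eq:split} gives $\chi_1\ge c$ and $n\bar\lambda\le k\chi_1+(n-k)c$ for every schedule, which proves (d).
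\end{proof}

For a hyperbolic attracting cycle we have $\lambda_1=0>\lambda_2$. Under the irreducibility assumption, a bounded total coupling therefore synchronizes arbitrarily many units at a rate bounded away from zero \emph{if and only if there is no barrier of index one}. The following criteria make the theorem easy to apply.

\begin{corollary}
\label{cor:crit}
Assume the hypotheses of Theorem~\ref{thm:main}.

(i) If there is a barrier of index $k$, then every $H(t)$ has real eigenvalues, at most $k$ negative and at most $n-k$ positive. In particular, there is no barrier if at one instant $H(t)$ has a non-real eigenvalue, or $n$ positive eigenvalues, or $n$ negative ones.

(ii) The conclusion of Theorem~\ref{thm:main}(c) holds for every $N\ge\max(4,d+2)$ if, for each $k<n$, either $\lambda_k(W/d)<\lambda_{k+1}(0)$ or $\lambda_k(0)<\lambda_{k+1}(W/d)$.
\end{corollary}

\begin{proof}
(i) Put $\Sigma=-PH\succeq0$. The nonzero eigenvalues of $H=-P^{-1}\Sigma$ are those of the symmetric matrix $-\Sigma^{1/2}P^{-1}\Sigma^{1/2}$. The latter has at most $k$ negative and $n-k$ positive eigenvalues.

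(ii) Put all the weight on a complete hypergraph on $d+1$ of the nodes. Then $K$ has the eigenvalues $W/d$ and $0$. Their eigenvectors violate Eq.~\eqref{eq:compare}, so each $km$ is a tie.
\end{proof}

\section{Application to Stuart--Landau oscillators}

\subsection{The model}

Following Ref.~\cite{segnou}, take $f(w)=\sigma w-\beta|w|^2w$ with $\sigma_\Re,\beta_\Re>0$, a complex coupling strength $\mu\ne0$, and a nonconstant monomial $h=\prod_{s=1}^dw_{j_s}^{a_s}\bar w_{j_s}^{b_s}$. Put
\[
\alpha=\sum_s(a_s+b_s),\qquad\gamma=\sum_s(a_s-b_s),\qquad\nu=\beta_\Im/\beta_\Re .
\]
The limit cycle has radius $R=\sqrt{\sigma_\Re/\beta_\Re}$ and frequency $\omega=\sigma_\Im-\nu\sigma_\Re$. In amplitude and phase variables,
\begin{equation}
\label{eq:SL}
J=-2\sigma_\Re\begin{pmatrix}1&0\\ \nu&0\end{pmatrix},\qquad
H(t)=R^{\alpha-1}|\mu|\begin{pmatrix}\cos\phi&-\sin\phi\\ \sin\phi&\cos\phi\end{pmatrix}\begin{pmatrix}\alpha&0\\0&\gamma\end{pmatrix},
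\end{equation}
with $\phi=\arg\mu+(\gamma-1)\omega t$. The coupling is resonant if $\gamma=1$. We call the parameters \emph{exceptional} if $\gamma=0$, or if $\gamma=1$ and $\mu$ lies on one of the lines
\begin{equation}
\label{eq:lines}
\mu_\Im=0,\qquad(\alpha+\nu^2)\mu_\Im=(\alpha-1)\nu\mu_\Re .
\end{equation}

\subsection{Optimal exponents}

\begin{theorem}
\label{thm:SL}
Let $\omega\ne0$. If the parameters are not exceptional, an optimal schedule exists for all large $N$ and $W$, and
\begin{equation}
\label{eq:SLopt}
\Gamma(N,W)=\begin{cases}-\sigma_\Re-\frac12(\alpha+1)R^{\alpha-1}\mu_\Re\,\bar\kappa,&\gamma=1,\\[1mm] -\sigma_\Re,&\gamma\ne1.\end{cases}
\end{equation}
A schedule with $\chi_1<0$ exists for some $N$ and $W$, except in exactly two cases: $\gamma=0$; or $\gamma=1$, $\mu_\Re<0$ and $\mu$ lies on one of the lines~\eqref{eq:lines}.
\end{theorem}

\begin{proof}
The eigenvectors of $J$ are $(0,1)^\top$ and $(1,\nu)^\top$. Suppose that $e^{tJ}v$ is an eigenvector of $H(t)$ for all $t$. Its direction converges to an eigenline of $J$, which by periodicity is invariant under every $H(t)$. For $\gamma\ne0,1$ this is impossible, because $H(t)$ maps a fixed real vector to a nonzero rotating one. For $\gamma=1$ it gives Eq.~\eqref{eq:lines}. Non-exceptional pairs are thus irreducible.

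If $\gamma>0$, then $\det H>0$, and Corollary~\ref{cor:crit}(i) excludes barriers. If $\gamma<0$, then $H(t)$ has one positive eigenvalue. Its eigenline turns by $\pi$ when $\phi$ increases by $2\pi$. This is clear for $(\alpha,\gamma)=(1,-1)$, where $H$ is a multiple of a reflection, and it follows by continuity for all $\alpha>0>\gamma$. A barrier is non-positive on this line, since $PH\preceq0$. On the other hand, it stays positive along any solution $e^{tJ}v$ on which it is initially positive. Such a solution cannot cross the eigenlines of $J$, so the rotating line eventually contains it. This is a contradiction.

Theorem~\ref{thm:main}(c) now gives Eq.~\eqref{eq:SLopt}, whose right side is negative for fixed $W$ and large $N$.

If $\gamma=0$, pure phase perturbations are constant in time, so $\chi_1\ge0$. On the lines~\eqref{eq:lines} with $\gamma=1$, the matrices $J$ and $H$ are simultaneously triangular, and both eigenvalues of $H$ have the sign of $\mu_\Re\neq0$. If $\mu_\Re>0$, the complete hypergraph is stable. If $\mu_\Re<0$, Eq.~\eqref{eq:var} has a diagonal block $\dot y=\zeta K(t)y$ with $\zeta>0$. Its determinant grows, so $\chi_1>0$.
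\end{proof}

For non-exceptional resonant couplings with $\mu_\Re\ne0$, we obtain explicit thresholds. Equation~\eqref{eq:SLopt} holds for all $N\ge\max(4,d+2)$ as soon as
\begin{equation}
\label{eq:threshold}
\frac Wd>2\sigma_\Re R^{1-\alpha}\max\Bigl\{\frac1{(\alpha+1)|\mu_\Re|},\ \frac{\vartheta}{\alpha|\mu|^2}\Bigr\},\qquad
\vartheta=\begin{cases}\alpha\mu_\Re-\nu\mu_\Im,&\mu_\Re>0,\\ -\mu_\Re-\nu\mu_\Im,&\mu_\Re<0.\end{cases}
\end{equation}
Indeed, put $\kappa=W/d$. If $\mu_\Re>0$, the inequality says that $J-\kappa H+2\sigma_\Re I$ has negative trace and positive determinant. If $\mu_\Re<0$, it says that $J-\kappa H$ has positive trace and determinant. Corollary~\ref{cor:crit}(ii) applies in both cases.

For the parameters of Fig.~2 of Ref.~\cite{segnou}, this gives $\Gamma=-1-2\bar\kappa$ whenever $N\ge4$ and $W>1.6$.

The main example of Ref.~\cite{zhang} has $h(w)=w$, $\sigma=1$, $\beta=1+4i$ and $\mu=1-1.8i$. Static undirected networks need $W>2.92\,(N-1)$ to synchronize it. By Eq.~\eqref{eq:threshold}, $W=3.87$ is enough for every $N\ge4$, and $\Gamma=-1-\bar\kappa$. At the values $N=11$ and $\bar\kappa=2.9$ studied there, the complete graph has exponent $+0.038$, while the temporal optimum is exactly $-3.9$.

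\subsection{Barriers and the role of directionality}

Barriers do occur for irreducible couplings. Add a damped real variable to the oscillator,
\[
\dot w=(\tfrac12+i)w-\tfrac12|w|^2w,\qquad\dot z=-2z ,
\]
and take $d=1$. In the variables (phase, amplitude, $z$) we have $J=\diag(0,-1,-2)$. With $\mu=1$, any constant matrix $H$ with $H_{31}=0$ arises from the polynomial coupling
\[
h=\bigl(w\,[g_0+g_1(|w|^2-1)+g_2z],\ \tfrac12H_{32}|w|^2+H_{33}z\bigr),
\]
where $g_0=H_{11}-iH_{21}$, $g_0+2g_1=H_{22}+iH_{12}$ and $g_2=H_{23}+iH_{13}$.

Let $H$ be tridiagonal with nonzero entries next to the diagonal. A subspace invariant under all $e^{-tJ}He^{tJ}$ is invariant under both the strictly upper and the strictly lower part of $H$, so it is trivial. The pair is therefore irreducible. Put
\[
P_1=\diag(1,-1,-1),\quad P_2=\diag(1,1,-1),\quad
\Sigma=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\quad
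H_3=\begin{pmatrix}-3&2&0\\2&3&2\\0&-2&3\end{pmatrix}.
\]
The three possible values of the limit~\eqref{eq:main} all occur.

For $H=-P_1\Sigma$, the matrix $P_1$ is a barrier of index $1$ and level $0$. The limit is $0$. No schedule is stable, whatever $N$ and $W$, although $\bar\lambda<-1$.

For $H=-P_2\Sigma$, the matrix $P_2$ is a barrier of index $2$ and level $-1$. There is none of index $1$, because $H$ has two negative eigenvalues. The limit is $-1/2$.

For $H=H_3$, the characteristic polynomial $x^3-3x^2-9x+51$ has only one real root. There is no barrier, and $\Gamma=-1-\bar\kappa$ for all large $N$ and $W$.

In the last case both directionality and time dependence are indispensable. We have $P_1H_3=-3I+\Omega$, with $\Omega$ skew-symmetric and $\|\Omega\|=2\sqrt2<3$. On an undirected temporal network, $K(t)$ is symmetric and positive semidefinite. Then $\xi^\top(I\otimes P_1)\xi$ is nondecreasing, so some perturbation does not decay. On a static network with non-negative weights, balanced or not, $\tr L^2\ge0$. Some transverse eigenvalue $\kappa$ of $-L$ thus satisfies $|\Im\kappa|\le\Re\kappa$. For that mode the Hermitian form $x^*P_1x$ is nondecreasing, with the same conclusion.

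\section{Conclusion}

We have determined the best exponent that balanced temporal hypergraphs with a large fixed total coupling can give to a growing population of analytic periodic oscillators with irreducible coupling. Switching lets transverse modes share the contraction that the units already possess. It stops only at barriers, which are decided by matrix inequalities for a single unit. Without barriers, optimal temporal networks exist for large $N$ and $W$, and they are exactly those whose transverse exponents all coincide. Directionality appears in the symmetry requirement on $PH$ in Eq.~\eqref{eq:barrier}. Undirected networks are already obstructed under the weaker condition $PH+H^\top P\preceq0$.

The proofs give no useful bound on the period of the schedules or on their basins of attraction, and both may deteriorate with $N$. When a barrier exists and $W$ is proportional to $N$, we obtain bounds on $\Gamma$ but not its value. Chaotic orbits, prescribed sparse hypergraphs, and the possibility of crossing barriers with unbalanced weights are not treated here.

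\appendix

\section{Proof of Lemma~\ref{lem:local}}

Put $\tilde H=\Phi_\kappa^{-1}H\Phi_\kappa$. A moving subspace that is transported by $J-\kappa H$ and invariant under $H$ is also transported by $J$. By irreducibility, the matrices $\tilde H(t)$ thus have no common nontrivial invariant subspace in $\mathbb C^n$. By Burnside's theorem, their products span all real $n\times n$ matrices. By analyticity, their linear span $\mathcal H$ is the same over every time interval.

Write $\xi=(I\otimes\Phi_\kappa)y$. On a given interval take $K=\kappa I-v(t)E_{ab}$, where $E_{ab}$ is a matrix unit with $a\ne b$. Then $\dot y=v\,(E_{ab}\otimes\tilde H)y$. Since $E_{ab}^2=0$, the propagator is exactly
\[
I+E_{ab}\otimes B=\exp(E_{ab}\otimes B),\qquad B=\int v\tilde H\,dt .
\]
As $v$ ranges over step functions with $|v|<\eta$, the matrix $B$ covers a neighbourhood of $0$ in $\mathcal H$.

Let $Y_1,Y_2,\dots$ be the matrices $E_{ab}\otimes B$ with $a\ne b$ and $B$ in a basis of $\mathcal H$. For distinct indices $a,b,e$, which exist because $q\ge3$,
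\[
[E_{ae}\otimes B,\ E_{eb}\otimes B']=E_{ab}\otimes BB' .
\]
The Lie algebra generated by the $Y_i$ therefore contains all off-diagonal blocks, and equals $\mathfrak{sl}(qn,\R)$. Let $r$ be its dimension. By Chow's theorem in the form of Ref.~\cite{krener}, some map $F(s)=e^{s_1Y_{i_1}}\cdots e^{s_rY_{i_r}}$ has rank $r$ at some point. As $F$ is polynomial, it has rank $r$ at points $s^*$ arbitrarily close to $0$.

Divide $[0,\tau]$ into $2r$ intervals and use one for each factor of $F(s^*)^{-1}F(s)$. For small $s^*$ and $s$, all these products are realized. As $s$ varies near $s^*$, they cover a neighbourhood of the identity.

\section{Proof of Lemma~\ref{lem:mix}}

\emph{Step 1.} For every $g\in\cS_p$ there is a diagonalizable element of $\cS$ with positive eigenvalues and the same spectrum. Indeed, $g$ is similar to a direct sum of companion matrices. In each of them, move the roots slightly along their circles $|z|=\text{const}$, symmetrically about the real axis. We can make them simple, with arguments in $\pi\mathbb Q$. The determinant is unchanged, so the new matrix lies in $\cS_p$. A suitable power of it has the required properties.

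Call an element of $\cS$ \emph{regular} if its eigenvalues are positive and distinct. By a further perturbation, every spectrum is a limit of spectra of regular elements.

\emph{Step 2.} Let $\mathcal C$ be the set of complete flags of $\R^D$ that can be reached from every flag by an element of $\cS$. It is invariant under $\cS$.

It contains the attracting flag $F_g$ of each regular $g$, that is, the flag of its eigenvectors ordered by decreasing eigenvalue. To see this, let $F$ be any flag. The open set $\cS F$ meets the basin of $F_g$, which is dense. Applying powers of $g$, we find points of $\cS F$ arbitrarily close to $F_g$. The set $\cS^{-1}F_g$ is a neighbourhood of $F_g$, so $F_g\in\cS F$.

\emph{Step 3.} The $j$-fibre of a flag is the set of flags that differ from it only in the subspace of dimension $j$. Let $j$ be a tie. By Step 1, some $g\in\cS$ has a real eigenbasis $e_1,\dots,e_D$ with positive nonincreasing eigenvalues, of which the $j$th and the $(j+1)$th are equal. Replace $e_j,e_{j+1}$ by any basis of the plane they span. A small change of the eigenvalues then gives a regular element whose attracting flag is the flag of the new basis. So $\mathcal C$ contains a whole $j$-fibre.

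Now $\cS$ acts transitively on $\mathcal C$ and maps $j$-fibres onto $j$-fibres. Hence $\mathcal C$ contains the $j$-fibre of each of its points.

\emph{Step 4.} Let $g$ be regular, with eigenvalues $z_1>\dots>z_D$ and eigenvectors $e_i$. For $\pi\in\mathfrak S$, let $F^\pi$ be the flag of $e_{\pi(1)},\dots,e_{\pi(D)}$. By Step 3 it lies in $\mathcal C$. Choose $a_\pi,b_\pi\in\cS$ with $a_\pi F_g=F^\pi$ and $b_\pi F^\pi=F_g$. For integers $t_\pi\ge0$, the product
\[
\prod_{\pi\in\mathfrak S}b_\pi\,g^{t_\pi}a_\pi\ \in\ \cS
\]
fixes $F_g$. It is thus triangular, with diagonal entries $c_i\prod_\pi z_{\pi(i)}^{t_\pi}$, where the constants $c_i\ne0$ do not depend on the $t_\pi$. Take $t_\pi=\lfloor\theta_\pi t\rfloor$, where the $\theta_\pi$ are the coefficients of the convex combination. Letting $t\to\infty$ proves the first assertion.

If all indices are ties, take $t_\pi=t$ for all $\pi$. The diagonal entries are then the $c_i$, and $\prod_i|c_i|=1$. In the factor with $\pi=\mathrm{id}$, replace the eigenvalues $z_i$ of $g$ by $z_i|c_i|^{-1/t}$. For large $t$ this matrix is still in $\cS$, and all eigenvalues of the product now have modulus one. Step 1 gives $I\in\cS$. So $\cS$ contains a symmetric neighbourhood of $I$, which generates the connected group $\SL(D,\R)$.

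\section{Proof of Lemma~\ref{lem:embed}}

Choose $\varepsilon>0$ such that $K-\varepsilon I$ is dissipative for each of the finitely many values $K$ of $K_0$. For small $s>0$, the matrix $I-s(K-\varepsilon I)$ is a contraction, and hence a convex combination of orthogonal matrices. We obtain a finite sum
\[
K=\varepsilon I+\sum_rw_r(I-O_r),\qquad w_r\ge0,\quad O_r\in\mathrm O(q).
\]

Regard the points of the unit ball of $\R^q$ as row vectors. Cut the ball into $M$ cells $C_i$ of equal volume and of diameter less than $\delta$. Let $Y$ be the $M\times q$ matrix whose rows are their barycentres. Then $\mathbf 1^\top Y=0$, and $Y^\top Y/M\to I/(q+2)$ as $\delta\to0$. For an orthogonal $O$, define
\[
\Pi(O)_{ij}=\operatorname{vol}\{y\in C_i:\ yO\in C_j\}/\operatorname{vol}C_i .
\]
This matrix is doubly stochastic, and every row of $\Pi(O)Y-YO$ has norm at most $\delta$. Set
\[
\Delta=\sum_rw_r\bigl(\Pi(O_r)Y-YO_r\bigr),\qquad
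L'=\sum_rw_r\bigl(\Pi(O_r)-I\bigr)+\varepsilon\Bigl(\frac{\mathbf 1\mathbf 1^\top}M-I\Bigr)-\Delta(Y^\top Y)^{-1}Y^\top .
\]
Then $L'Y=-YK$. Since $\mathbf 1^\top\Delta=0$ and $Y^\top\mathbf 1=0$, the row and column sums of $L'$ vanish. Its off-diagonal entries are at least $(\varepsilon-O(\delta))/M$. For small $\delta$, it is therefore the Laplacian of a balanced network with positive weights. The same $Y$ serves for all values of $K_0$.

Replace each node $i$ by a group of $d$ nodes. For $j\ne i$, give each node of group $i$ a hyperedge whose tail is group $j$, weighted so that it contributes $L'_{ij}/d$ to each of the $d$ corresponding Laplacian entries. This hypergraph is balanced. Its Laplacian acts as $L'$ on vectors that are constant on the groups.

Let $N\ge Md+d+1$, and let $W$ exceed the finitely many total couplings used so far. At each instant, put the remaining weight on a complete hypergraph on $d+1$ further nodes, and leave all other nodes isolated. The columns of $Y$, copied onto the groups and extended by zero, span the required subspace.

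\section{Proof of Lemma~\ref{lem:dual}}

Replacing $J$ by $J-cI$, we may assume $c=0$. If $P$ satisfies Eq.~\eqref{eq:barrier} and $K+K^\top\succeq0$, then along Eq.~\eqref{eq:var}
\begin{equation}
\label{eq:mono}
\frac d{dt}\,\xi^\top(I\otimes P)\xi\ \ge\ \xi^\top\bigl[(K+K^\top)\otimes(-PH)\bigr]\xi\ \ge\ 0 .
\end{equation}
The form $I\otimes P(0)$ is thus non-negative on the unstable subspace of the monodromy matrix and non-positive on its stable subspace. If $P$ is a barrier of index $k$, these subspaces have dimensions at most $kq$ and $(n-k)q$. This is Eq.~\eqref{eq:split}.

Conversely, assume Eq.~\eqref{eq:split}. We use a duality between second moments and quadratic forms, in the spirit of Ref.~\cite{bala}.

\emph{Step 1: no neutral multipliers.} Let $K$ be dissipative and piecewise continuous on $[0,T]$, with propagator $\Psi$. Let $O\in\mathrm O(q)$ and $g=(O\otimes I)\Psi$. Order the eigenvalues $z_i$ of $g$ by decreasing modulus. We claim that
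\begin{equation}
\label{eq:twist}
|z_{kq}|\ge1\ge|z_{kq+1}| .
\end{equation}
If $K$ is a step function and $O^p=I$, then $g^p$ is the monodromy matrix obtained by using $O^{-i}KO^i$ during the $i$th period, $i=0,\dots,p-1$. So Eq.~\eqref{eq:split} applies. Elements of finite order are dense in $\mathrm O(q)$, and the general case follows by continuity.

Suppose in addition that $q\ge3$ and $K=I$ on some interval $[0,\tau]$. Then both inequalities are strict. Indeed, by Lemma~\ref{lem:local}, Eq.~\eqref{eq:twist} holds for all matrices close to $g$ with the same determinant. Put $g$ in real Schur form, with diagonal blocks of size one or two ordered by decreasing modulus. If $|z_{kq+1}|=1$, shrink the last block slightly and enlarge all the others, preserving the determinant. Since $(n-k)q\ge3$, this gives $|z_{kq+1}|>1$, a contradiction. If $|z_{kq}|=1$, enlarge the first block and shrink the others.

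\emph{Step 2: the equation for second moments.} For $n\times n$ matrix functions $G=G^\top$ and $Z$, define
\[
\mathcal D(G,Z)=\dot G-JG-GJ^\top+HZ+Z^\top H^\top .
\]
The linear system $\mathcal D(G,Z)=0$ can be steered from $G(0)=0$ to any symmetric $G(T)$ by a continuous $Z$ supported in $(T/2,T)$. Otherwise, some nonzero symmetric solution of $\dot Q+J^\top Q+QJ=0$ would satisfy $QH=0$ on that interval, and hence at all times by analyticity. The kernel of $Q(t)$ would be a proper subspace that is transported by $J$ and contains the range of $H(t)$. Since $H\not\equiv0$, this contradicts irreducibility.

It follows that $\mathcal D$ maps the periodic pairs $(G,Z)\in C^1\times C^0$ onto the continuous periodic symmetric functions. To find a preimage, solve from $G(0)=0$ and choose $Z$ so that $G(T)=0$.

\emph{Step 3: there is no periodic solution of $\mathcal D(G,Z)=0$ with $G\succ0$ and $Z+Z^\top\succ0$.} Suppose there is one. Keep $G(0)$, and solve again with $Z$ replaced by the unknown $G$ on $[0,\tau]$. This changes $G$ by $O(\tau)$. By Step 2, a change of $Z$ of size $O(\tau)$ on $(T/2,T)$ restores $G(T)=G(0)$. For small $\tau$, both strict inequalities persist. We may therefore assume that $Z=G$ on $[0,\tau]$.

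Let $X$ solve $\dot X=(J-HZG^{-1})X$ with $X(0)=G(0)^{1/2}$. Then $XX^\top$ and $G$ solve the same linear initial value problem, so $XX^\top=G$. Define $K$ by $K^\top=X^{-1}ZX^{-\top}$. It is dissipative, it equals $I$ on $[0,\tau]$, and
\[
\dot X=JX-HXK^\top .
\]
This is Eq.~\eqref{eq:var} with $q=n$, for the vector $\xi$ formed by the columns of $X$. Since $G(T)=G(0)$, we have $X(T)O^\top=X(0)$ for some orthogonal $O$. In other words, $(O\otimes I)\Psi$ has the eigenvalue $1$. Passing to $K\oplus1$ and $O\oplus1$, so that $q\ge3$, we contradict Step 1.

\emph{Step 4: separation.} By the open mapping theorem, $\mathcal D$ maps the set $\{G\succ0,\ Z+Z^\top\succ0\}$ onto an open convex cone. By Step 3 this cone does not contain $0$. The Hahn--Banach theorem gives a nonzero periodic measure $P$, with symmetric matrix values, such that
\[
\int\tr\bigl(P\,\mathcal D(G,Z)\bigr)\le0\qquad\text{whenever }G\succeq0,\ Z+Z^\top\succeq0 .
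\]
Taking $Z=0$ gives $\dot P+J^\top P+PJ\succeq0$ as a distribution. Positive distributions are measures, so $\dot P$ is a measure and $P$ is a function of bounded variation. We choose it right-continuous. Taking $G=0$ and $Z$ skew-symmetric shows that $PH$ is symmetric. Taking $Z\succeq0$ then gives $PH\preceq0$. Thus Eq.~\eqref{eq:barrier} holds. Moreover $P(0)\neq0$, since otherwise the monotonicity of $\Phi_0^\top P\Phi_0$ would force $P\equiv0$.

\emph{Step 5: signature.} Take $q=3$, and write $\mathbf P=I\otimes P(0)=B_+^\top B_+-B_-^\top B_-$, where $B_+$ and $B_-$ together have $\operatorname{rank}\mathbf P$ rows. By Eq.~\eqref{eq:mono}, the propagator $g$ over $[0,T]$ of any dissipative $K$ satisfies $g^\top\mathbf Pg\succeq\mathbf P$. The subspace
\[
\{v:\ B_+gv=0,\ B_-v=0\}
\]
has dimension at least $\dim\ker\mathbf P$. On it, the inequality reads $-|B_-gv|^2\ge|B_+v|^2$, so both $v$ and $gv$ lie in $\ker\mathbf P$. Hence $g$ preserves $\ker\mathbf P$. By Lemma~\ref{lem:local}, this kernel is then preserved by a neighbourhood of the identity in $\SL(3n,\R)$. As $\mathbf P\ne0$, it is trivial.

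Let $P(0)$ have $k'$ positive eigenvalues. By Step 1, the system with $K\equiv I$ has exactly $3k$ unstable and $3(n-k)$ stable multipliers. Equation~\eqref{eq:mono} then gives $k\le k'$ and $n-k\le n-k'$. So $k'=k$.

\section{Proof of Lemma~\ref{lem:cons}}

Since $\lambda_i(\bar\kappa)\to\lambda_i$, we may replace $\chi^0$ by the spectrum of the uncoupled system. Let $\tau$ be a large multiple of $T$, and cut time into windows of length $\tau$. Let $g$ be the propagator of a schedule over one window, and put $\Phi=\Phi_0(\tau)$ and $g_0=I\otimes\Phi$. By Eq.~\eqref{eq:K} and Duhamel's formula,
\begin{equation}
\label{eq:duhamel}
\|g^{\pm1}\|\le C_\tau,\qquad\|g-g_0\|_1\le C_\tau .
\end{equation}
Here $C_\tau$ denotes constants that may depend on $\tau$ and $W$, but not on $N$ or on the schedule.

The sum $\chi_1+\dots+\chi_j$ is the growth rate of the $j$th exterior power of the propagator. We have $\|\wedge^jg\|\le\|\wedge^jg_0\|\exp\|g_0^{-1}g-I\|_1$, and the singular values of $\Phi$ are $e^{\tau\lambda_i+o(\tau)}$. Letting first $N\to\infty$ and then $\tau\to\infty$ proves the upper bound.

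Now let $P$ be a barrier of index $k$. We may assume that its level is $c=0$.

\emph{Step 1: a stricter form.} Put $\Sigma=-PH$. Since $P^{-1}$ is bounded, $H^\top H=\Sigma P^{-2}\Sigma$ is at most a constant multiple of $\Sigma$. With $u=(K\otimes H)\xi$, Eqs.~\eqref{eq:K} and~\eqref{eq:mono} then give
\[
\frac d{dt}\,\xi^\top(I\otimes P)\xi\ \ge\ \eta\,|u|^2 ,
\]
where $\eta>0$ depends on $W$ but not on $N$.

Split the solutions of $\dot x=Jx$ into their unstable, central and stable Floquet components $x^u$, $x^c$ and $x^s$. Define a periodic symmetric matrix $Q(t)$ by
\[
x(t)^\top Q(t)x(t)=\int_{-\infty}^t|x^u|^2\,dt'-\int_t^\infty|x^s|^2\,dt' .
\]
Write $|\xi|_h^2=|\xi^u|^2+|\xi^s|^2$. As $Q$ annihilates the central component, $\frac d{dt}\xi^\top(I\otimes Q)\xi\ge|\xi|_h^2-C|\xi|_h|u|$. For small $\varepsilon>0$, independent of $N$, the matrix $P'=P+\varepsilon Q$ has the signature of $P$ and satisfies
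\begin{equation}
\label{eq:strict}
\frac d{dt}\,\xi^\top(I\otimes P')\xi\ \ge\ \frac\varepsilon2\,|\xi|_h^2 .
\end{equation}
This holds for all schedules, and also for $K=0$. Choose coordinates $x=(x_+,x_-)$ in which $P'(0)=\diag(I_k,-I_{n-k})$.

\emph{Step 2: one isolated unit.} We use the block factorization that is standard for monotone maps (see Ref.~\cite{wojtkowski}). Let $y=\Phi x$, with $y_+=ax_++bx_-$ and $y_-=a'x_++b'x_-$. By Eq.~\eqref{eq:strict}, $|y_+|^2-|y_-|^2\ge|x_+|^2-|x_-|^2$. Taking $x_-=0$ shows that $a$ is invertible, and that $a^{-1}$ and $a'a^{-1}$ are contractions. Taking $y_+=0$ shows that $a^{-1}b$ and $e=b'-a'a^{-1}b$ are contractions. Since
\[
\Phi=\begin{pmatrix}I&0\\a'a^{-1}&I\end{pmatrix}\begin{pmatrix}a&0\\0&e\end{pmatrix}\begin{pmatrix}I&a^{-1}b\\0&I\end{pmatrix},
\]
we obtain
\begin{equation}
\label{eq:deta}
4^k|\det a|\ \ge\ \|\wedge^k\Phi\|\ \ge\ \exp\bigl[\tau(\lambda_1+\dots+\lambda_k)\bigr].
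\end{equation}

When $y_+=0$, Eq.~\eqref{eq:strict} gives more precisely
\[
|x_-|^2-|x_+|^2\ \ge\ |y|^2+\frac\varepsilon2\int_0^\tau|x(t)|_h^2\,dt .
\]
The integral controls the stable and unstable components of $x$. Central solutions vary at most polynomially, so $|x^c|\le C\tau^n|y|$. Since $x_+=-a^{-1}bx_-$, it follows that
\begin{equation}
\label{eq:angle}
1-\|a^{-1}b\|\ \ge\ \tau^{-2n}/C ,
\end{equation}
with $C$ independent of $\tau$ and $N$.

\emph{Step 3: the network.} Follow the subspace $\{\xi_-=0\}$, of dimension $km$, under a schedule. By Eq.~\eqref{eq:strict}, at the start of each window it is a graph $\xi_-=\Theta\xi_+$ with $\|\Theta\|\le1$. Over that window, $\xi_+$ is multiplied by $U=g_{++}+g_{+-}\Theta$. Let $U_0=I\otimes a+(I\otimes b)\Theta$ be the corresponding matrix for $g_0$.

The images of the graph under $g$ and $g_0$ are again graphs of contractions. Hence $\|U^{-1}\|\le\sqrt2\,\|g^{-1}\|$, and Eq.~\eqref{eq:duhamel} gives
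\[
|\det U_0|\le|\det U|\exp\|U^{-1}(U_0-U)\|_1\le C_\tau|\det U| .
\]
On the other hand,
\[
|\det U_0|\ \ge\ \bigl[\,|\det a|\,(1-\|a^{-1}b\|)^k\bigr]^m .
\]
The product of the $\det U$ over successive windows is a minor of order $km$ of the total propagator. Equations~\eqref{eq:deta} and~\eqref{eq:angle} therefore yield
\[
\frac1m\sum_{i\le km}\chi_i\ \ge\ \lambda_1+\dots+\lambda_k-O\Bigl(\frac{\log\tau}\tau\Bigr)-\frac{C_\tau}m .
\]
Letting first $N\to\infty$ and then $\tau\to\infty$ completes the proof.

\end{document}
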